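# A Short Convergence Proof of the GIST Algorithm for Non-convex Regularized Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse models with non-convex penalties are often fitted by the General Iterative Shrinkage and Thresholding (GIST) algorithm of Gong et al. (2013). Its main guarantee is that every limit point of the iterates is a critical point, whether the line search is monotone or not. The usual proofs first show that the steps tend to zero and then pass to the limit in an optimality condition. For the non-monotone line search, the first stage takes a delicate induction on limits. In this paper, we give a proof that has neither stage. Cancelling the step length between two elementary estimates leaves one inequality, and a single passage to the limit shows that every limit point minimizes the objective plus a quadratic centered at that point. The proof is self-contained, treats both line searches together and adds no assumption.

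## 1. Introduction

Non-convex penalties are used in sparse learning because they shrink large coefficients less than the $\ell_1$-norm does. Many of them have an explicit proximal operator. The GIST algorithm exploits this by combining proximal gradient steps with a backtracking line search. Gong et al. (2013) proved that its limit points are critical under a monotone line search (their Theorem 1). They stated the same conclusion, with the proof omitted, under the non-monotone line search of Grippo et al. (1986) (their Theorem 3).

The non-monotone case is the harder one, because neither the objective nor the reference value of the line search has to decrease strictly at a given iteration. From Wright et al. (2009) to Jia & Wang (2027), the standard approach is to follow the indices at which the reference value is attained and to show, by a backward induction on two families of limits, that the steps vanish. Criticality is then deduced from a closedness property of subdifferentials.

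In this paper, we prove both theorems at once, using only inequalities between function values. We compare each new iterate with an *arbitrary* point and let the line search criterion absorb the step length. The result is that a limit point $\mathbf w^\star$ satisfies
$$f(\mathbf w^\star)\le f(\mathbf w)+C\|\mathbf w-\mathbf w^\star\|^2\quad\text{for all }\mathbf w,$$
and criticality follows by convexity. The individual estimates have precedents, which are credited in Section 3. Our contribution is the direct route from them to the theorem.

## 2. The Proposed Proof

### 2.1 General Problems

The problem is
$$\min_{\mathbf w\in\mathbb R^d}\{f(\mathbf w)=l(\mathbf w)+r(\mathbf w)\},\tag{1}$$
under the assumptions of Gong et al. (2013):

- **A1** The loss $l$ is differentiable and $\nabla l$ is Lipschitz on $\mathbb R^d$ with constant $\beta>0$.
- **A2** The regularizer $r$ is continuous and $r=r_1-r_2$ for convex functions $r_1,r_2:\mathbb R^d\to\mathbb R$.
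- **A3** $\inf f>-\infty$.

**Remark 1.** A point $\mathbf w^\star$ is called *critical* for problem (1) when
$$\mathbf 0\in\nabla l(\mathbf w^\star)+\partial r_1(\mathbf w^\star)-\partial r_2(\mathbf w^\star),$$
where $\partial$ denotes the subdifferential of convex analysis. We use two textbook facts. First, a real-valued convex function on $\mathbb R^d$ has a subgradient at every point. Second, integrating **A1** along a segment gives
$$|l(\mathbf w)-l(\mathbf x)-\langle\nabla l(\mathbf x),\mathbf w-\mathbf x\rangle|\le\frac\beta2\|\mathbf w-\mathbf x\|^2.\tag{2}$$

### 2.2 Some Examples

Least squares and logistic losses satisfy **A1**. A typical penalty satisfying **A2** is the Capped $\ell_1$ penalty $\lambda\sum_i\min(|w_i|,\theta)$ with $\lambda,\theta>0$. Here $r_1(\mathbf w)=\lambda\|\mathbf w\|_1$ and $r_2(\mathbf w)=\lambda\sum_i\max(|w_i|-\theta,0)$. The analysis below requires neither convexity of $l$ nor separability of $r$.

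### 2.3 Algorithm

At a point $\mathbf x$, and for a parameter $t>0$, GIST minimizes the model
$$M_t(\mathbf w,\mathbf x)=l(\mathbf x)+\langle\nabla l(\mathbf x),\mathbf w-\mathbf x\rangle+\frac t2\|\mathbf w-\mathbf x\|^2+r(\mathbf w).$$

> **Algorithm 1: GIST (Gong et al., 2013).**
> Fix $\eta>1$, $0<t_{\min}<t_{\max}$ and $\mathbf w^{(0)}$. For $k=0,1,2,\dots$:
> 1. Pick $t^{(k)}\in[t_{\min},t_{\max}]$.
> 2. Let $\mathbf w^{(k+1)}$ be any global minimizer of $M_{t^{(k)}}(\cdot,\mathbf w^{(k)})$.
> 3. If criterion (3) below fails, multiply $t^{(k)}$ by $\eta$ and return to Line 2.

As in the original analysis, the minimizers requested in Line 2 are taken to exist, and $t^{(k)}$ denotes the value that produced the accepted point $\mathbf w^{(k+1)}$.

#### 2.3.1 The Step Size Initialization

In practice Line 1 uses the rule of Barzilai & Borwein (1988), clipped to $[t_{\min},t_{\max}]$. The proof allows any choice in this interval.

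#### 2.3.2 Line Search Criterion

Fix $\sigma\in(0,1)$ and an integer $m\ge1$, and write
$$f_k=f(\mathbf w^{(k)}),\qquad F_k=\max\{f_i:\ \max(0,k-m+1)\le i\le k\}.$$
A trial point is accepted when
$$f_{k+1}\le F_k-\frac\sigma2t^{(k)}\|\mathbf w^{(k+1)}-\mathbf w^{(k)}\|^2.\tag{3}$$
This is the monotone criterion for $m=1$ and the non-monotone criterion for $m>1$. In both cases the reference values $F_k$ are non-increasing, since $F_{k+1}\le\max(F_k,f_{k+1})=F_k$.

#### 2.3.3 Convergence Analysis

Define the constants
$$T=\max\Big(t_{\max},\frac{\eta\beta}{1-\sigma}\Big),\qquad C=\frac{T+\beta}2,\qquad K=1+\frac{\beta}{\sigma t_{\min}}.$$
We begin with the standard estimate for one proximal gradient step.

**Lemma 1.** *Let **A1** hold. If $\mathbf v$ minimizes $M_t(\cdot,\mathbf x)$, then for all $\mathbf w\in\mathbb R^d$,*
$$f(\mathbf v)+\frac{t-\beta}2\|\mathbf v-\mathbf x\|^2\le f(\mathbf w)+\frac{t+\beta}2\|\mathbf w-\mathbf x\|^2.\tag{4}$$
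*Moreover, every line search stops, with $t_{\min}\le t^{(k)}\le T$.*

**Proof.** By Eq. (2), the left side of Eq. (4) is at most $M_t(\mathbf v,\mathbf x)$ and the right side is at least $M_t(\mathbf w,\mathbf x)$. This proves Eq. (4).

Taking $\mathbf w=\mathbf x=\mathbf w^{(k)}$ and using $f_k\le F_k$ shows that a trial value $t$ is accepted whenever $t-\beta\ge\sigma t$. So every rejected value is below $\beta/(1-\sigma)$, and the search stops. The accepted value is either the initial one or $\eta$ times a rejected one. $\square$

The next lemma eliminates the step length.

**Lemma 2.** *Let **A1** hold. For all $k\ge0$ and all $\mathbf w\in\mathbb R^d$,*
$$F_k\le f(\mathbf w)+C\|\mathbf w-\mathbf w^{(k)}\|^2+K^m(F_k-F_{k+m}).\tag{5}$$

**Proof.** Fix $k$ and let $j\ge k$, so that $F_j\le F_k$. Eq. (4) and Eq. (3) give, respectively,
$$f_{j+1}-f(\mathbf w)-C\|\mathbf w-\mathbf w^{(j)}\|^2\ \le\ \frac\beta2\|\mathbf w^{(j+1)}-\mathbf w^{(j)}\|^2\ \le\ (K-1)(F_k-f_{j+1}).$$
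Adding $F_k-f_{j+1}$ to both ends, we obtain
$$F_k-f(\mathbf w)-C\|\mathbf w-\mathbf w^{(j)}\|^2\le K(F_k-f_{j+1}).\tag{6}$$
For $\mathbf w=\mathbf w^{(j)}$ this reads $F_k-f_j\le K(F_k-f_{j+1})$.

By definition, $F_{k+m}=f_{k+p}$ for some $p\in\{1,\dots,m\}$. Use Eq. (6) with $j=k$, and then its special case $p-1$ times:
$$F_k-f(\mathbf w)-C\|\mathbf w-\mathbf w^{(k)}\|^2\le K(F_k-f_{k+1})\le\dots\le K^p(F_k-f_{k+p})\le K^m(F_k-F_{k+m}).\tag{7}$$
This is Eq. (5). $\square$

We can now prove the main result. The case $m=1$ contains Theorem 1 of Gong et al. (2013), and the case $m>1$ contains their Theorem 3.

**Theorem 1.** *Assume **A1**–**A3**, and run Algorithm 1 with criterion (3) for any $m\ge1$. Then each limit point $\mathbf w^\star$ of $\{\mathbf w^{(k)}\}$ satisfies*
$$f(\mathbf w^\star)\le f(\mathbf w)+C\|\mathbf w-\mathbf w^\star\|^2\quad\text{for all }\mathbf w\in\mathbb R^d,\tag{8}$$
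*and is a critical point of problem (1).*

**Proof.** The sequence $F_k$ is non-increasing and bounded below, so it has a finite limit $F_\infty$, and $F_k-F_{k+m}\to0$. Let $k\to\infty$ along a subsequence with $\mathbf w^{(k)}\to\mathbf w^\star$. From $f_k\le F_k$, the continuity of $f$ and Eq. (5), we get
$$f(\mathbf w^\star)\le F_\infty\le f(\mathbf w)+C\|\mathbf w-\mathbf w^\star\|^2,\tag{9}$$
which proves Eq. (8).

Now take $\mathbf s\in\partial r_2(\mathbf w^\star)$, $\mathbf h\in\mathbb R^d$ and $\varepsilon\in(0,1)$. By convexity of $r_1$ and the choice of $\mathbf s$,
$$r(\mathbf w^\star+\varepsilon\mathbf h)-r(\mathbf w^\star)\le\varepsilon\big(r_1(\mathbf w^\star+\mathbf h)-r_1(\mathbf w^\star)-\langle\mathbf s,\mathbf h\rangle\big).$$
Put $\mathbf w=\mathbf w^\star+\varepsilon\mathbf h$ in Eq. (8), use this bound, divide by $\varepsilon$ and let $\varepsilon\downarrow0$:
$$0\le\langle\nabla l(\mathbf w^\star)-\mathbf s,\mathbf h\rangle+r_1(\mathbf w^\star+\mathbf h)-r_1(\mathbf w^\star).$$
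Since $\mathbf h$ is arbitrary, $\mathbf s-\nabla l(\mathbf w^\star)\in\partial r_1(\mathbf w^\star)$. Hence $\mathbf w^\star$ is critical. $\square$

The proof of the main theorem is now complete. The two remaining theorems of Gong et al. (2013) are by-products. The first is their convergence rate, which is the case $m=1$ of the following statement.

**Theorem 2.** *In the setting of Theorem 1, $F_\infty=f(\mathbf w^\star)$ for every limit point $\mathbf w^\star$, and for every $n\ge0$,*
$$(n+1)\min_{0\le k\le n}\|\mathbf w^{(k+1)}-\mathbf w^{(k)}\|^2\le\sum_{k=0}^{n}\|\mathbf w^{(k+1)}-\mathbf w^{(k)}\|^2\le\frac{2mK^{m-1}(f_0-F_\infty)}{\sigma t_{\min}}.$$

**Proof.** The first claim is Eq. (9) with $\mathbf w=\mathbf w^\star$. By Eq. (3) and Eq. (7),
$$\frac{\sigma t_{\min}}2\|\mathbf w^{(k+1)}-\mathbf w^{(k)}\|^2\le F_k-f_{k+1}\le K^{m-1}(F_k-F_{k+m}).$$
Sum over $k$, and note that $\sum_{k=0}^n(F_k-F_{k+m})=\sum_{i=0}^{m-1}(F_i-F_{n+1+i})\le m(f_0-F_\infty)$. $\square$

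The second concerns the existence of limit points and uses their additional assumption:

- **A4** $f$ is coercive.

**Theorem 3.** *Under **A1**–**A4**, the sequence $\{\mathbf w^{(k)}\}$ has a limit point.*

**Proof.** Since $f_k\le F_k\le f_0$, the iterates lie in a bounded sublevel set of $f$. $\square$

#### 2.3.4 Discussions

If the model always majorized $f$, we would have $f_{k+1}\le M_{t^{(k)}}(\mathbf w,\mathbf w^{(k)})$ for all $\mathbf w$ and could pass to the limit at once. This fails for GIST even when $m=1$. Take $l(w)=w^2/2$, $r=0$, $w^{(k)}=1$ and $t^{(k)}=3/4$. The new point $-1/3$ is accepted for every $\sigma\le2/3$, but its objective value $1/18$ exceeds its model value $-1/6$. Lemma 2 bounds the effect of such errors by a multiple of $F_k-F_{k+m}$, which tends to zero automatically.

The proof also gives more than criticality. The subgradient $\mathbf s$ was arbitrary, so
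$$\partial r_2(\mathbf w^\star)\subseteq\nabla l(\mathbf w^\star)+\partial r_1(\mathbf w^\star).$$
This stronger property is known as directional stationarity.

Finally, the derivation of Eq. (8) uses **A2** only for the inequality $f(\mathbf w^\star)\le F_\infty$, for which lower semicontinuity is enough. Thus Eq. (8) holds, with the same proof, if **A2** is replaced by lower semicontinuity of $r$. This includes the $\ell_0$ penalty.

## 3. Related Work

For the monotone criterion, Gong et al. (2013) bound $t^{(k)}$, show that the steps vanish, and take limits in the optimality condition of the subproblem. The last step rests on the closedness and local boundedness of convex subdifferentials. We bound $t^{(k)}$ as they do, but we take no limit of steps or of subgradients.

For the non-monotone criterion, the standard argument goes back to Grippo et al. (1986) and was adapted to convex regularizers by Wright et al. (2009). If $\ell(k)$ is an index attaining $F_k$, one proves jointly, by induction on $j$, that
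$$\|\mathbf w^{(\ell(k)-j+1)}-\mathbf w^{(\ell(k)-j)}\|\to0\quad\text{and}\quad f_{\ell(k)-j}\to F_\infty,$$
and then re-indexes to reach all steps. Kanzow & Mehlitz (2022) carry this out for non-convex regularizers, assuming that $f$ is uniformly continuous on a sublevel set. Liu et al. (2026, Lemma 3.7) do so in an abstract framework with a bounded sublevel set. Nakayama & Gotoh (2021) obtain directional stationarity for GIST with bounded iterates, using vanishing steps and outer semicontinuity of the proximal map. De Marchi (2023) avoids the induction by replacing the maximum in Eq. (3) with an average, which changes the algorithm.

The closest work is Jia & Wang (2027). Their Theorem 4.1 gives stationarity for lower semicontinuous, prox-bounded $r$, without bounded iterates. It needs $\nabla l$ to be only locally Lipschitz, a generality that we do not treat. Their proof uses the induction above and then a limit in a subdifferential inclusion, and both stages remain when it is specialized to **A1**. Afterwards, for an analysis under the Kurdyka–Łojasiewicz property, their Proposition 5.1 bounds a squared step by the decrease of the reference value over one window. The special case $\mathbf w=\mathbf w^{(j)}$ of Eq. (6) and a local form of the step bound behind Theorem 2 are therefore already in their paper. The difference here is that $\mathbf w$ stays free. The window estimate then proves stationarity by itself and replaces both stages. Table 1 summarizes the comparison.

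*Table 1. Ingredients of the proofs that limit points are critical or stationary.*

| | Gong et al. (2013) | Kanzow & Mehlitz (2022) | Jia & Wang (2027) | This paper |
|---|---|---|---|---|
| Proof given for $m>1$ | no | with uniform continuity | yes | yes |
| Must show that steps vanish | yes | yes | yes | no |
| Induction on limits along $\ell(k)-j$ | – | yes | yes | no |
| Limit in a subdifferential inclusion | yes | yes | yes | no |

Several other ideas that we use are older. Eq. (4) is a non-convex form of the usual proximal gradient inequality (compare Beck & Teboulle, 2009). Passing to the limit in an inequality with a free comparison point is how Razaviyayn et al. (2013) analyze methods whose models majorize the objective. In their rate analysis for convex problems, Hager et al. (2011) also evaluate the model at a comparison point and absorb the squared step with the line search criterion. Carrying an estimate across a window at a geometric cost appears, for smooth problems, in Dai (2002).

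## 4. Conclusions

We have given one short proof that all limit points of the GIST algorithm are critical, valid for the monotone and the non-monotone line search under the original assumptions. It consists of the one-step estimate (4), the elimination of the step length in Eq. (5), and a passage to the limit. The same argument yields directional stationarity without bounded iterates and recovers the original convergence rate. The constant $K^m$ plays no role in the limit, and we make no claim that the resulting dependence on $m$ in Theorem 2 is optimal.
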